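# Statistical equivalence of ridge and edr estimators in high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing a norm, penalizing its square, and bounding it all produce the same regularization path, but the conversion between their tuning parameters depends on the data. We ask whether the conversion can be made deterministic. In Gaussian linear regression it can, at the cost of one degree of freedom: for every design and every norm, the fitted vectors are at mean squared distance at most $\sigma^2$. Converting $k$ penalties costs $k\sigma^2$, and these constants are optimal. For the Euclidean norm, we also obtain dimension-free bounds in Poisson and logistic regression, and we show that a single high-leverage observation can destroy the equivalence there.

## 1 Introduction

A norm can enter a regularized estimator in three common ways: as a penalty, as a squared penalty, or as a constraint. For the Euclidean norm, the first two give the edr estimator (Huang et al. 2019) and the ridge estimator (Hoerl and Kennard 1970). For the $\ell_1$-norm, the first and third give the two usual versions of the lasso (Tibshirani 1996).

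These forms are routinely called equivalent. Huang, Xie and Lederer (2020, Theorem 2.1) make this precise for ridge and edr, and they base their tuning-free t-ridge on it: the ridge estimator $\hat\beta$ with parameter $\tau$ is the edr estimator with parameter $\lambda=2\tau\|\hat\beta\|_2$. But this $\lambda$ is random. At fixed tuning parameters, the two estimators are different procedures. In linear regression, for example, one is linear in the outcomes and the other thresholds them. This raises a question: *does every fixed $\lambda$ have a fixed $\tau$ that gives nearly the same estimator, and conversely?*

Two lines of earlier work come close. The first compares the risks of different forms in special settings. Steinwart, Hush and Scovel (2009) obtain the same learning rates for different powers of a kernel norm. Oymak, Thrampoulidis and Hassibi (2013) relate lasso forms under i.i.d. Gaussian designs. Oymak and Hassibi (2016) and Berk, Plan and Yilmaz (2021) treat the identity design. The second line shows that the error of a single convexly regularized estimator concentrates (Chatterjee 2014; Bellec and Tsybakov 2017; van de Geer and Wainwright 2017). We borrow its combination of Lipschitz continuity and Gaussian concentration, but apply it to the set of data on which two estimators agree. We know of no earlier dimension-free bound on the distance between two forms for arbitrary designs.

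The results fall into three groups:

- We match ridge and edr up to one degree of freedom and extend this to several arbitrary seminorms (Theorems 2.1 and 2.2). The same argument shows that the standard formula for the statistical dimension of a descent cone errs by at most one (Theorem 2.3).
- We show that optimally tuned ridge and edr have the same Gaussian risk up to $O(\sigma^2)$, and we match the two estimators in Poisson and logistic regression (Theorems 3.1 and 3.2).
- We prove that the constants of Section 2 are optimal and exhibit two situations in which equivalence fails (Section 4).

## 2 Methodology

Let $y\in\mathbb R^n$ be the outcomes and $X\in\mathbb R^{n\times p}$ a fixed nonzero design with rows $x_i^\top$. We write $\|\cdot\|$ for the Euclidean norm. The data-fitting function is
$$D(\beta):=\sum_{i=1}^n\big\{b(x_i^\top\beta)-y_ix_i^\top\beta\big\},$$
where $b(t)$ equals $t^2/2$, $e^t$, or $\log(1+e^t)$ in the Gaussian, Poisson, or Bernoulli case. The two estimators are
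$$\hat\beta_{\rm ridge}[\tau]:=\arg\min_\beta\{D(\beta)+\tau\|\beta\|^2\},\qquad \hat\beta_{\rm edr}[\lambda]:=\arg\min_\beta\{D(\beta)+\lambda\|\beta\|\}$$
for $\tau,\lambda\in(0,\infty)$, and we set $\hat\beta_{\rm ridge}[\infty]:=0$. Both are unique, because they lie in the row space of $X$, where $D$ is strictly convex.

We start with a refinement of the path equivalence of Huang, Xie and Lederer. Appendix A contains all proofs.

**Lemma 2.1 (Common radius).** *Let $\lambda,\tau\in(0,\infty)$ and $\rho:=\lambda/(2\tau)$. For every data set, the numbers $\|\hat\beta_{\rm ridge}[\tau]\|-\rho$ and $\|\hat\beta_{\rm edr}[\lambda]\|-\rho$ have the same sign, and the first is no larger in absolute value. If they vanish, the two estimators coincide.*

We call $\lambda\in(0,\infty)$ and $\tau\in(0,\infty]$ *matched* if
$$\rho=\frac{\lambda}{2\tau}\quad\text{is a median of}\quad\|\hat\beta_{\rm edr}[\lambda]\|.$$
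Every $\lambda$ has a matched $\tau$. Conversely, Lemma 2.1 shows that a finite $\tau$ is matched with $\lambda=2\tau\operatorname{med}\|\hat\beta_{\rm ridge}[\tau]\|$ whenever this median is positive, which is always so for nondegenerate Gaussian outcomes. The matching depends on the distribution of the data but not on their realization.

For the rest of this section, $D(\beta)$ is $\|y-X\beta\|^2/2$ up to an additive constant, and the outcomes satisfy the following.

**Condition 2.1 (Noise).** *It holds that $y=T(z)$, where $z$ is a standard normal vector and $T$ is $\sigma$-Lipschitz.*

The main example is $y\sim\mathcal N(\mu,\sigma^2I_n)$ with an arbitrary mean $\mu$. Correlated Gaussian noise and independent uniform noise are also covered.

**Theorem 2.1 (Ridge and edr are one degree of freedom apart).** *If $\lambda$ and $\tau$ are matched, then for all $u>0$,*
$$\mathbb P\big(\|X\hat\beta_{\rm edr}[\lambda]-X\hat\beta_{\rm ridge}[\tau]\|^2>\sigma^2u\big)\le\mathbb P(\chi_1^2>u).$$
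*In particular, $\mathbb E\|X\hat\beta_{\rm edr}[\lambda]-X\hat\beta_{\rm ridge}[\tau]\|^2\le\sigma^2$.*

The squared distance is summed over all $n$ fitted values. The bound is therefore the error of estimating a single coefficient, whatever $n$, $p$, the design, and the signal.

The phenomenon is not tied to the Euclidean norm. Call $\psi:[0,\infty)\to[0,\infty]$ a *profile* if it is convex and lower semicontinuous with $\psi(0)=0$. Given seminorms $h_1,\dots,h_m$ on $\mathbb R^p$ and profiles $\psi_1,\dots,\psi_m$, consider
$$\hat\beta\in\arg\min_\beta\Big\{\frac12\|y-X\beta\|^2+\sum_{j=1}^m\psi_j\big(h_j(\beta)\big)\Big\}.\tag{2.1}$$
Minimizers exist, and they share the same fit $X\hat\beta$. The three standard *forms* of a profile are
$$\text{linear: } tr,\qquad\text{quadratic: } tr^2,\qquad\text{constrained: } \infty\cdot\mathbf 1\{r>t\},$$
with a tuning parameter $t\in[0,\infty]$ and the convention $\infty\cdot0=0$.

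**Theorem 2.2 (Each conversion costs one degree of freedom).** *Let $\hat\beta$ be as in (2.1), let $1\le k\le m$, and prescribe a form for each $j\le k$. There are deterministic $t_1,\dots,t_k\in[0,\infty]$ with the following property. If $\tilde\beta$ solves (2.1) with $\psi_1,\dots,\psi_k$ replaced by the prescribed forms at these parameters, then for all $u>0$,*
$$\mathbb P\big(\|X\hat\beta-X\tilde\beta\|^2>\sigma^2u\big)\le\mathbb P(\chi_k^2>u).$$
*In particular, $\mathbb E\|X\hat\beta-X\tilde\beta\|^2\le k\sigma^2$.*

For $k>1$, Gromov's waist inequality takes over the role of the median. By Minkowski's inequality, the square roots of the two prediction risks differ by at most $\sigma\sqrt k$, so both upper and lower risk bounds transfer between forms. Three special cases are worth recording:

- The constrained and penalized versions of the lasso, of total variation denoising, and of nuclear norm regression are within $\sigma^2$ of each other on every design.
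- The same holds for the elastic net and the clot estimator (Ahsen, Challapalli and Vidyasagar 2017) with a common $\ell_1$-penalty.
- A group lasso with $k$ groups is within $k\sigma^2$ of a fixed *linear* estimator, however large the groups.

The comparison also has a low-noise version. Let $h$ be a seminorm, $h(\beta^*)>0$, $S:=\partial h(\beta^*)$, and $z\sim\mathcal N(0,I_p)$. Define
$$\delta:=\mathbb E\inf_{t\ge0}\operatorname{dist}^2(z,tS),\qquad \bar\delta:=\inf_{t\ge0}\mathbb E\operatorname{dist}^2(z,tS).$$
For $X=I_p$, these are the normalized low-noise risks of the constrained estimator with radius $h(\beta^*)$ and of the best penalized estimator (Oymak and Hassibi 2016). Moreover, $\delta$ is the statistical dimension of the descent cone of $h$ at $\beta^*$, which locates the phase transition in compressed sensing. The quantity $\bar\delta$ is the standard computable substitute for it (Amelunxen et al. 2014).

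**Theorem 2.3 (Low-noise equivalence).** *For every seminorm $h$ and every $\beta^*$ with $h(\beta^*)>0$,*
$$\delta\le\bar\delta\le\delta+1.$$

For norms, Amelunxen et al. (2014, Theorem 4.3) bound $\bar\delta-\delta$ by $2\sup_{s\in S}\|s\|/h(\beta^*/\|\beta^*\|)$. For the $\ell_1$-norm and an $s_0$-sparse target, this is at least $2\sqrt{p/s_0}$. Foygel and Mackey (2014) use concentration of the minimizing $t$ to obtain $\sqrt{\bar\delta}\le\sqrt\delta+6$ under a decomposability assumption. Daei et al. (2019) give further estimates aimed at analysis-type penalties. Theorem 2.3 replaces these error terms by an absolute constant and needs no structural assumption.

## 3 Applications in generalized linear models

We now return to ridge and edr. The outcomes are independent and follow the generalized linear model with means $b'(x_i^\top\beta^*)$.

### 3.1 Gaussian case

Let $y\sim\mathcal N(X\beta^*,\sigma^2I_n)$, and let $R_{\rm edr}(\lambda)$ and $R_{\rm ridge}(\tau)$ denote the risks $\mathbb E\|X(\hat\beta-\beta^*)\|^2$ of the two estimators. Write $d_i$ for the nonzero singular values of $X$ and $\theta_i$ for the coordinates of $X\beta^*$ along the corresponding left singular vectors. Then
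$$R_{\rm ridge}(\tau)=\sum_i\big\{(1-s_i(\tau))^2\theta_i^2+\sigma^2s_i(\tau)^2\big\},\qquad s_i(\tau):=\frac{d_i^2}{d_i^2+2\tau}.$$

**Theorem 3.1 (Prediction risk of the edr estimator).** *For matched parameters,*
$$\Big|\sqrt{R_{\rm edr}(\lambda)}-\sqrt{R_{\rm ridge}(\tau)}\Big|\le\sigma.$$
*Moreover, there is a universal constant $C$ such that*
$$\Big|\inf_\lambda R_{\rm edr}(\lambda)-\inf_\tau R_{\rm ridge}(\tau)\Big|\le C\sigma^2.$$

Huang, Xie and Lederer (2020, Theorem 3.1) bound the edr loss from above by a multiple of $\lambda\|\beta^*\|$ when $\lambda\ge\lambda^*:=\|X^\top(y-\mathbb Ey)\|$. The first display is two-sided and holds for every $\lambda$. The second is stronger than the first alone implies, since it has no term proportional to the square root of the risk.

### 3.2 Poisson and Bernoulli cases

Gaussian isoperimetry is unavailable for discrete outcomes, but the same matching still works. Set
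$$v:=\max_i\operatorname{Var}(y_i),\qquad\bar\lambda^2:=\mathbb E(\lambda^*)^2=\sum_i\operatorname{Var}(y_i)\|x_i\|^2.$$

**Theorem 3.2 (Equivalence for Poisson and Bernoulli outcomes).** *Let $\lambda$ and $\tau$ be matched, and let $B>0$ satisfy $B\ge\lambda/(2\tau)$. With $K:=B\max_i\|x_i\|$ and $w:=\min_{|t|\le K}b''(t)$,*
$$\mathbb E\Big[\|X\hat\beta_{\rm edr}[\lambda]-X\hat\beta_{\rm ridge}[\tau]\|^2\,\mathbf 1\{\|\hat\beta_{\rm edr}[\lambda]\|\le B\}\Big]\le\frac{36v+6\sqrt v}{w^2}+\frac{6K}{w}\cdot\frac{\bar\lambda}{\lambda}.$$

The constant $w$ plays the part of the margin condition of Huang, Xie and Lederer. To see what the theorem gives in their regime, note that convexity of $D$ yields
$$\lambda\|\hat\beta_{\rm edr}[\lambda]\|\le\lambda\|\beta^*\|+\lambda^*\|\hat\beta_{\rm edr}[\lambda]-\beta^*\|.$$
Hence $\|\hat\beta_{\rm edr}[\lambda]\|\le3\|\beta^*\|$ whenever $\lambda\ge2\lambda^*$. For $\lambda\ge3\bar\lambda$, this event has probability at least $1-4\bar\lambda^2/\lambda^2>1/2$, so every positive $B\ge3\|\beta^*\|$ is admissible. The resulting bound depends only on $K$. In comparison, their bound $\lambda\|\beta^*\|$ grows at least like $\sqrt n$ for rows of unit length and fixed $\|\beta^*\|>0$.

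## 4 Sharpness and counterexamples

### 4.1 Gaussian case

The constants of Section 2 cannot be lowered, and sharing a path is not by itself enough for equivalence.

**Theorem 4.1 (Limits in the Gaussian case).**

1. *For every $k$, the bound $k\sigma^2$ in Theorem 2.2 is best possible. For $k=1$, this is so already for edr and ridge.*
2. *The constant $1$ in Theorem 2.3 is best possible.*
3. *Let $\check\beta$ minimize $\|\beta\|$ subject to $\|y-X\beta\|^2\le(n-1)\sigma^2$, and let it be the least-squares estimator if this is infeasible. There is a constant $c>0$ and, for all large $n$, a Gaussian model with $p=1$ in which $\mathbb E\|X\check\beta-X\hat\beta\|^2\ge c\sigma^2\sqrt n$ for every ridge or edr estimator $\hat\beta$ with a fixed tuning parameter.*

The estimator $\check\beta$ is the discrepancy principle. It lies on the ridge path but is not of the form (2.1). The order $\sqrt n$ is familiar from residual-based stopping rules (Blanchard, Hoffmann and Reiß 2018).

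### 4.2 Poisson and Bernoulli cases

Unlike Theorem 2.1, Theorem 3.2 involves the design. Some such dependence is unavoidable.

**Theorem 4.2 (One observation can break the equivalence).** *In both the Poisson and the Bernoulli model, there are $c>0$ and $\beta^*\in\mathbb R^2$ with the following property. For all large $n$, there are a design with $X^\top X\succeq cnI_2$ and a parameter $\tau$ such that*
$$\inf_{\lambda>0}\mathbb P\big(\|\hat\beta_{\rm edr}[\lambda]-\hat\beta_{\rm ridge}[\tau]\|\ge c\big)\ge c.$$
*In particular, $\mathbb E\|X\hat\beta_{\rm edr}[\lambda]-X\hat\beta_{\rm ridge}[\tau]\|^2\ge c^4n$ for all $\lambda$.*

The design consists of $n-1$ identical rows and one long row. With Gaussian outcomes on the same design, matched estimators would be at distance $O(n^{-1/2})$.

## 5 Discussion

For Gaussian outcomes, equivalence of paths becomes equivalence of estimators at the price of one degree of freedom per converted penalty. The choice among penalty, squared penalty, and constraint therefore has little effect on the attainable prediction error. It can be made on other grounds, such as computation or ease of calibration. For Poisson and Bernoulli outcomes, this carries over to ridge and edr under a margin condition, but not in general.

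The results compare estimators and do not provide a calibration scheme. The matched parameter depends on the unknown target, and it has to: for $n=p=1$ and fixed $\lambda$ and $\tau$, the distance between the two fits diverges with $|\beta^*|$. The theorems also do not cover nonconvex objectives such as that of the t-ridge. We leave open whether Theorem 3.2 has an analogue for the $\ell_1$-norm.

## References

Ahsen, M. E., Challapalli, N. and Vidyasagar, M. (2017). Two new approaches to compressed sensing exhibiting both robust sparse recovery and the grouping effect. *J. Mach. Learn. Res.* 18.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.

Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer.

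Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Berk, A., Plan, Y. and Yilmaz, Ö. (2021). Sensitivity of $\ell_1$ minimization to parameter choice. *Inf. Inference* 10.

Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 6.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Daei, S., Haddadi, F., Amini, A. and Lotz, M. (2019). On the error in phase transition computations for compressed sensing. *IEEE Trans. Inform. Theory* 65.

Foygel, R. and Mackey, L. (2014). Corrupted sensing: novel guarantees for separating structured signals. *IEEE Trans. Inform. Theory* 60.

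Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13.

Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* 12.

Huang, S.-T., Düren, Y., Hellton, K. H. and Lederer, J. (2019). Tuning parameter calibration for prediction in personalized medicine. Preprint.

Huang, S.-T., Xie, F. and Lederer, J. (2020). Tuning-free ridge estimators for high-dimensional generalized linear models. arXiv:2002.11916.

Klartag, B. (2017). Convex geometry and waist inequalities. *Geom. Funct. Anal.* 27.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16.

Oymak, S., Thrampoulidis, C. and Hassibi, B. (2013). The squared-error of generalized LASSO: a precise analysis. *Allerton Conference*.

Steinwart, I., Hush, D. and Scovel, C. (2009). Optimal rates for regularized least squares regression. *COLT*.

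Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* 9.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58.

van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A* 79.

## Appendix A: Proofs

### A.1 Auxiliary results

**Lemma A.1 (Distance to a fiber).** *Let $z\sim\mathcal N(0,I_N)$, let $k\le N$, and let $f:\mathbb R^N\to\mathbb R^k$ be continuous. There is $\bar r\in\mathbb R^k$ such that*
$$\mathbb P\big(\operatorname{dist}^2(z,f^{-1}(\bar r))>u\big)\le\mathbb P(\chi^2_k>u)\qquad\text{for all }u>0.$$
*For $k=1$, every median of $f(z)$ can serve as $\bar r$.*

*Proof.* The first statement is the Gaussian waist inequality of Gromov (2003); see also Klartag (2017, Theorem 1.1).

For the second, the closed sets $\{f\le\bar r\}$ and $\{f\ge\bar r\}$ each have probability at least $1/2$. By the Gaussian isoperimetric inequality (Borell 1975; Sudakov and Tsirelson 1978), the distance from $z$ to either one exceeds $\sqrt u$ with probability at most $\mathbb P(z_1>\sqrt u)$. By the intermediate value theorem, the distance to $f^{-1}(\bar r)$ is the larger of these two distances. A union bound concludes the proof. ∎

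**Lemma A.2 (Properties of the fits).** *Problem (2.1) has a minimizer, and the fit $P(y):=X\hat\beta$ is unique. Moreover:*

1. *The difference of any two such maps $P$ is $1$-Lipschitz.*
2. *If, for each $j$, profiles $\psi_j^l$ converge to $\psi_j$ pointwise outside a finite set as $l\to\infty$, then the fits $P^l(y)$ converge to $P(y)$.*

*Proof.* Let $J:=\{j:\psi_j\not\equiv0\}$ and $g(\beta):=\|X\beta\|+\sum_{j\in J}h_j(\beta)$. The objective is lower semicontinuous, depends on $\beta$ only modulo the kernel of the seminorm $g$, and is coercive on the quotient. Hence a minimizer exists.

Write $\Omega$ for the total penalty. A point $\beta$ with $\Omega(\beta)<\infty$ is a minimizer if and only if
$$\langle y-X\beta,X(\beta'-\beta)\rangle\le\Omega(\beta')-\Omega(\beta)\qquad\text{for all }\beta'.\tag{A.1}$$
Adding this inequality for minimizers $\beta$ and $\beta'$ at data $y$ and $y'$ gives
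$$\|X\beta-X\beta'\|^2\le\langle y-y',X\beta-X\beta'\rangle.\tag{A.2}$$
Thus the fit is unique and $2P-\mathrm{Id}$ is $1$-Lipschitz. Claim 1 follows from $P_1-P_2=\{(2P_1-\mathrm{Id})-(2P_2-\mathrm{Id})\}/2$.

For Claim 2, let $\beta^l$ be minimizers. Their objective values are at most $\|y\|^2/2$, and $\psi_j$ is unbounded for $j\in J$, so $g(\beta^l)$ is bounded. Every subsequence therefore has a further subsequence that converges to some $\bar\beta$ modulo the kernel of $g$. Profiles are nondecreasing and left-continuous, so along this subsequence
$$\liminf_l\psi^l_j(h_j(\beta^l))\ge\psi_j(h_j(\bar\beta)).$$
On the other hand, for any $\beta$ and all but finitely many $c\in(0,1)$,
$$\psi_j^l(h_j(c\beta))\to\psi_j(h_j(c\beta))\le\psi_j(h_j(\beta)).$$
Comparing $\beta^l$ with $c\beta$, and letting first $l\to\infty$ and then $c\to1$, shows that $\bar\beta$ solves (2.1). Uniqueness of the fit concludes the proof. ∎

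### A.2 Proof of Lemma 2.1

Abbreviate the two estimators by $\beta_R$ and $\beta_E$, and set
$$L_E(\beta):=D(\beta)+\lambda\|\beta\|,\qquad L_R(\beta):=L_E(\beta)+\tau(\|\beta\|-\rho)^2.\tag{A.3}$$
Since $\lambda=2\tau\rho$, the function $L_R$ is the ridge objective plus the constant $\tau\rho^2$. The inequalities $L_R(\beta_R)\le L_R(\beta_E)$ and $L_E(\beta_E)\le L_E(\beta_R)$ give
$$\big|\|\beta_R\|-\rho\big|\le\big|\|\beta_E\|-\rho\big|.$$

If $\|\beta_E\|=\rho$, then $\beta_E$ minimizes both terms of $L_R$, so $\beta_R=\beta_E$. If $\|\beta_R\|=\rho$, then $\nabla D(\beta_R)+2\tau\beta_R=0$ is also the optimality condition for $L_E$, so again $\beta_R=\beta_E$.

Finally, suppose that the two norms lie strictly on opposite sides of $\rho$. Then some $\beta$ on the segment between $\beta_R$ and $\beta_E$ has norm $\rho$. Convexity gives $L_R(\beta)=L_E(\beta)\le L_E(\beta_R)<L_R(\beta_R)$, a contradiction. ∎

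### A.3 Proof of Theorem 2.1

Let $P_E$ and $P_R$ be the two fits as functions of $y$. The edr estimator lies in the row space of $X$, so it equals $X^+P_E(y)$, where $X^+$ is the pseudoinverse. Hence $f(z):=\|X^+P_E(T(z))\|$ is continuous and has median $\rho$.

The map $(P_E-P_R)\circ T$ vanishes on $f^{-1}(\rho)$. For $\rho>0$, this is Lemma 2.1. For $\rho=0$, both estimators are zero there. The map is $\sigma$-Lipschitz by Lemma A.2, and so
$$\|P_E(y)-P_R(y)\|\le\sigma\operatorname{dist}(z,f^{-1}(\rho)).$$
Lemma A.1 with $k=1$ concludes the proof. ∎

### A.4 Proof of Theorem 2.2

By adding unused coordinates to $z$, we can assume that its dimension is at least $k$.

*Step 1: smoothing.* For $\epsilon>0$ and $j\le k$, replace $\psi_j$ by
$$\psi_j^\epsilon(r):=\min_{s\ge0}\Big\{\psi_j(s)+\frac{(r-s)^2}{2\epsilon}\Big\}+\epsilon r+\epsilon r^2.$$
The first term is a Moreau envelope. Hence $\psi_j^\epsilon$ is a differentiable, $2\epsilon$-strongly convex profile with positive derivative, and $\psi_j^\epsilon\to\psi_j$ pointwise as $\epsilon\to0$.

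Let $\beta$ solve the smoothed problem at $y$. Write
$$r_j:=h_j(\beta),\qquad\lambda_j:=(\psi_j^\epsilon)'(r_j),\qquad\Omega_0:=\sum_{j>k}\psi_j\circ h_j.$$
Move from $\beta$ towards any $\beta'$. Convexity of $h_j$ and $\Omega_0$ and monotonicity of $\psi_j^\epsilon$ give
$$\langle y-X\beta,X(\beta'-\beta)\rangle\le\sum_{j\le k}\lambda_j\big(h_j(\beta')-r_j\big)+\Omega_0(\beta')-\Omega_0(\beta).\tag{A.4}$$
Adding (A.4) for solutions $\beta$ and $\beta'$ at $y$ and $y'$ yields
$$\|X(\beta-\beta')\|^2+2\epsilon\|r-r'\|^2\le\langle y-y',X(\beta-\beta')\rangle.$$
Hence $8\epsilon\|r-r'\|^2\le\|y-y'\|^2$. In particular, $r=(r_1,\dots,r_k)$ is a well-defined continuous function of $y$.

*Step 2: matching on a fiber.* Apply Lemma A.1 to $f:=r\circ T$ to obtain $\bar r\in[0,\infty)^k$, and set $\bar\lambda_j:=(\psi_j^\epsilon)'(\bar r_j)>0$. Choose
$$t_j^\epsilon:=\bar\lambda_j\ \text{ (linear)},\qquad t_j^\epsilon:=\frac{\bar\lambda_j}{2\bar r_j}\ \text{ (quadratic)},\qquad t_j^\epsilon:=\bar r_j\ \text{ (constrained)},$$
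where the quadratic parameter is $\infty$ if $\bar r_j=0$. In each case, the resulting profile $\varphi_j$ is finite at $\bar r_j$ and satisfies
$$\varphi_j(s)-\varphi_j(\bar r_j)\ge\bar\lambda_j(s-\bar r_j)\qquad\text{for all }s\ge0.$$
On the fiber $f^{-1}(\bar r)$, inequality (A.4) therefore implies the optimality condition (A.1) for the problem with profiles $\varphi_j$. So the two fits agree on the fiber. Their difference is $\sigma$-Lipschitz in $z$ by Lemma A.2, and Lemma A.1 gives the claimed tail bound for this pair of fits.

*Step 3: removing the smoothing.* By compactness, $t^\epsilon\to t\in[0,\infty]^k$ along a sequence $\epsilon\to0$. Each prescribed profile then converges to its version with parameter $t_j$, except possibly at one point. By Lemma A.2, the two fits converge to $X\hat\beta$ and $X\tilde\beta$ for every $y$. Fatou's lemma transfers the tail bound to the limit. ∎

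### A.5 Proof of Theorem 2.3

The lower bound is immediate. For the upper bound, note that $S$ is compact and convex and that $s^\top\beta^*=h(\beta^*)>0$ for all $s\in S$. Thus $\mathcal C:=\bigcup_{t\ge0}tS$ is a closed convex cone. Write $\Pi$ for Euclidean projections. The function
$$f(z):=\frac{\langle\Pi_{\mathcal C}(z),\beta^*\rangle}{h(\beta^*)}$$
is continuous and satisfies $\Pi_{\mathcal C}(z)\in f(z)S$. Let $t$ be a median of $f(z)$, and define
$$G(z):=\operatorname{dist}^2(z,tS)-\operatorname{dist}^2(z,\mathcal C).$$
Projections onto closed convex sets satisfy (A.2), so $\nabla G=2(\Pi_{\mathcal C}-\Pi_{tS})$ is $2$-Lipschitz. On $f^{-1}(t)$, the two projections coincide, so both $G$ and $\nabla G$ vanish there. Taylor's formula at the nearest point of this fiber gives $G(z)\le\operatorname{dist}^2(z,f^{-1}(t))$. By Lemma A.1, $\bar\delta-\delta\le\mathbb EG(z)\le1$. ∎

### A.6 Proof of Theorem 3.1

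The first claim follows from Theorem 2.1 and Minkowski's inequality.

For the second, rescale so that $\sigma=1$, write $R:=R_{\rm ridge}$, and work in the singular basis, where $y_i=\theta_i+z_i$. The letter $C$ denotes universal constants. Fix a matched pair $(\lambda,\tau_0)$. By Lemma 2.1, the edr estimator is the ridge estimator at $\hat\tau:=\lambda/(2\|\hat\beta_{\rm edr}[\lambda]\|)\in(0,\infty]$. For $\tau\in[0,\infty]$, set
$$s_i^0:=s_i(\tau_0),\qquad\Delta_i(\tau):=s_i(\tau)-s_i^0,\qquad V(\tau):=\sum_i\Delta_i(\tau)^2(1+\theta_i^2).$$

*Step 1: a maximal inequality.* This step is the ordered-process argument of Kneip (1994); see also Bellec and Yang (2019). Let $\ell(\tau):=\sum_i(s_i(\tau)y_i-\theta_i)^2$, so that
$$\ell(\tau)-R(\tau)=\sum_i\big\{s_i^2(z_i^2-1)-2s_i(1-s_i)\theta_iz_i\big\}.$$
Let $\Xi$ be either of the continuous processes
$$\Xi_1(\tau):=\sum_i\Delta_i(\tau)^2(z_i^2-1+2\theta_iz_i),\qquad\Xi_2(\tau):=\ell(\tau)-R(\tau)-\ell(\tau_0)+R(\tau_0).$$
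Both vanish at $\tau_0$. Both are Gaussian polynomials of degree two, so their $L^4$- and $L^2$-norms are comparable. For $\tau$ and $\tau'$ on the same side of $\tau_0$, this gives
$$\|\Xi(\tau)-\Xi(\tau')\|_{L^4}^2\le C\sum_i\big(s_i(\tau)-s_i(\tau')\big)^2(1+\theta_i^2)\le C|V(\tau)-V(\tau')|.$$
The last step uses that all $s_i$ are decreasing.

Parametrize each side of $\tau_0$ by $V$. Dyadic chaining yields
$$\Big\|\sup_{V(\tau)\le u}|\Xi(\tau)|\Big\|_{L^4}\le C\sum_{l\ge0}2^{l/4}(2^{-l}u)^{1/2}\le C\sqrt u.$$
Split the range of $V$ into $[0,1]$ and the intervals $[2^l,2^{l+1}]$, and use $(x-a)_+\le x^4/a^3$. This gives
$$\mathbb E\sup_\tau\big\{|\Xi(\tau)|-V(\tau)/2\big\}\le C+C\sum_{l\ge0}2^{2l}2^{-3l}\le C.\tag{A.5}$$

*Step 2: lower bound on the edr risk.* The squared distance between the two fits is $V(\hat\tau)+\Xi_1(\hat\tau)$. Its mean is at most $1$ by Theorem 2.1. Since $V$ is bounded, (A.5) yields $\mathbb EV(\hat\tau)\le C$. Applying (A.5) once more,
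$$|R_{\rm edr}(\lambda)-\mathbb ER(\hat\tau)|=|\mathbb E\,\Xi_2(\hat\tau)|\le C.\tag{A.6}$$
Every $\lambda$ has a matched $\tau_0$, so $\inf R_{\rm edr}\ge\inf R-C$.

*Step 3: upper bound on the edr risk.* If $\theta=0$, both infima are zero. Otherwise, $R$ has a minimizer $\tau_0\in(0,\infty)$, because $R'(0)<0$ and $R(\tau)<R(\infty)$ for large $\tau$. Take the $\lambda$ matched with this $\tau_0$, and set $a_i:=s_i^0-(1-s_i^0)\theta_i^2$. Stationarity means that $\sum_is_i^0(1-s_i^0)a_i=0$. Hence, for any $\kappa\in\mathbb R$,
$$R(\tau)-R(\tau_0)=V(\tau)+2\sum_ie_ia_i,\qquad e_i:=\Delta_i-\kappa s_i^0(1-s_i^0).$$
We choose $\kappa$ according to the side of $\tau_0$.

- For $\tau\le\tau_0$, take $\kappa:=1-\tau/\tau_0$. Then $\Delta_i=\kappa s_i(1-s_i^0)$ and $e_i=\kappa(1-s_i^0)\Delta_i\ge0$. Since $s_i^0\le s_i$, we get $e_ia_i\le s_i^0e_i\le\Delta_i^2$.
- For $\tau>\tau_0$, take $\kappa:=\tau_0/\tau-1$. Then $\Delta_i=\kappa s_i^0(1-s_i)$ and $e_i=-\kappa s_i^0\Delta_i\le0$. Since $1-s_i^0\le1-s_i$, we get $e_ia_i\le(1-s_i^0)|e_i|\theta_i^2\le\Delta_i^2\theta_i^2$.

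Thus $R(\tau)\le R(\tau_0)+3V(\tau)$ for all $\tau$. Together with (A.6) and $\mathbb EV(\hat\tau)\le C$, this gives $R_{\rm edr}(\lambda)\le\inf R+C$. ∎

### A.7 Proof of Theorem 3.2

We use the objectives (A.3) with $\rho=\lambda/(2\tau)$. If $\tau=\infty$, then $L_R$ equals $L_E$ at the origin and is infinite elsewhere.

For any $y\in\mathbb R^n$, let $\beta_E(y)$ and $\beta_R(y)$ minimize $L_E$ and $L_R$ over the ball $\|\beta\|\le B$. These minimizers are unique and hence continuous in $y$. For observed outcomes, convexity gives $\|\beta_E\|=\min\{\|\hat\beta_{\rm edr}[\lambda]\|,B\}$, so $\rho$ is a median of $\|\beta_E\|$. On the event $\|\hat\beta_{\rm edr}[\lambda]\|\le B$, Lemma 2.1 shows that $\beta_E$ and $\beta_R$ are the unrestricted estimators. It therefore suffices to bound $\mathbb E\|d\|^2$, where $d:=X(\beta_E-\beta_R)$.

We do so through the signed gap between the two minimal values:
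$$G:=L_R(\beta_R)-L_E(\beta_E)\ge0,\qquad H:=G\cdot\operatorname{sign}(\|\beta_E\|-\rho).$$
The gap $G$ vanishes whenever $\|\beta_E\|=\rho$. Hence $|H|=G$, and zero is a median of $H$.

*Step 1: quadratic growth.* Let $\|\beta\|\le B$ and $\Delta:=\beta-\beta_E$. By optimality, there is a subgradient $u$ of the norm at $\beta_E$ such that
$$L_E(\beta)-L_E(\beta_E)\ge\frac w2\|X\Delta\|^2+\lambda(\|\beta\|-u^\top\beta).$$
Let $\Pi$ be the orthogonal projection onto a hyperplane $U$ orthogonal to $u$. Then $\Pi\beta_E=0$, and
$$\|\beta\|-u^\top\beta\ge\frac{\|\beta\|^2-(u^\top\beta)^2}{2B}\ge\frac{\|\Pi\Delta\|^2}{2B}.$$
With $Q:=wX^\top X+(\lambda/B)\Pi$, we obtain
$$L_E(\beta)-L_E(\beta_E)\ge\tfrac12(\beta-\beta_E)^\top Q(\beta-\beta_E).\tag{A.7}$$
Since $2\tau\ge\lambda/B$, the same inequality holds for $L_R$ around $\beta_R$, with the same $Q$. Taking $\beta=\beta_R$ in (A.7) also gives
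$$G\ge\frac w2\|d\|^2.\tag{A.8}$$

*Step 2: changing one outcome.* Let $q_i:=\sup_\Delta\{x_i^\top\Delta-\Delta^\top Q\Delta/2\}$, and let $e_i$ be the $i$th unit vector. Replace $y$ by $y+te_i$ with $|t|\le1$. By Step 1, the two minimal values change by $-tx_i^\top\beta_E$ and $-tx_i^\top\beta_R$, respectively, each up to an error in $[-q_i,0]$. Therefore,
$$|G(y+te_i)-G(y)|\le|d_i|+q_i.$$
If $H$ has opposite signs at $y$ and $y+te_i$, then $G$ vanishes at an intermediate point. In that case, $G(y)\le|d_i|+q_i$ and $G(y+te_i)\le2(|d_i|+q_i)$. In all cases,
$$|H(y+te_i)-H(y)|\le3(|d_i|+q_i).\tag{A.9}$$

*Step 3: bounding the $q_i$.* The form $Q$ is positive definite on $U$, so there is a vector $a\notin U$ that is $Q$-orthogonal to $U$. Decomposing $\Delta$ along $U$ and $a$ gives
$$q_i\le\frac{B\|x_i\|^2}{2\lambda}+\frac{(x_i^\top a)^2}{2w\|Xa\|^2},$$
where the last term is zero if $Xa=0$. These last terms sum to at most $1/(2w)$. With $v_i:=\operatorname{Var}(y_i)$, it follows that
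$$\Big(\sum_iv_iq_i^2\Big)^{1/2}\le\gamma:=\frac{K\bar\lambda}{2\lambda}+\frac{\sqrt v}{2w}.$$

*Step 4: conclusion.* The function $H$ grows at most linearly in $y$, so it is square integrable. The Poincaré inequalities for product Bernoulli and Poisson measures (Boucheron, Lugosi and Massart 2013, Chapter 3) state that
$$\operatorname{Var}H\le\sum_iv_i\,\mathbb E\big(H(y^{(i)})-H(y)\big)^2.$$
Here $y^{(i)}$ is $y$ with the $i$th entry flipped in the Bernoulli case and increased by one in the Poisson case. A median minimizes the mean absolute deviation, so (A.8), (A.9), and Minkowski's inequality give
$$\frac w2\,\mathbb E\|d\|^2\le\mathbb E|H|\le\sqrt{\operatorname{Var}H}\le3\sqrt{v\,\mathbb E\|d\|^2}+3\gamma.$$
Since $x^2\le\alpha_1x+\alpha_2$ implies $x^2\le\alpha_1^2+2\alpha_2$, we conclude that $\mathbb E\|d\|^2\le36v/w^2+12\gamma/w$. This is the stated bound. ∎

### A.8 Proof of Theorem 4.1

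We take $\sigma=1$ throughout.

*Claim 1.* Let $X=I_k$, $h_j(\beta)=|\beta_j|$, and $y_j=M+z_j$. The linear form with $\lambda:=M-\sqrt M$ is soft thresholding. Its $j$th coordinate differs from $y_j-\lambda$ by at most $(\lambda-y_j)_+$, which tends to zero in $L^2$ as $M\to\infty$. Every quadratic form has coordinates $s_jy_j$ with deterministic $s_j$, and
$$\inf_{s\in\mathbb R}\mathbb E(y_j-\lambda-sy_j)^2=\frac{\lambda^2}{1+M^2}\to1.$$
The smallest attainable mean squared distance therefore tends to $k$.

*Claim 2.* Let $h(\beta)=|\beta_1|+\epsilon\|\beta_{-1}\|$ and $\beta^*=e_1$, where $\beta_{-1}$ omits the first coordinate. Then
$$F(t):=\operatorname{dist}^2(z,tS)=(z_1-t)^2+(\|z_{-1}\|-\epsilon t)_+^2.$$
If $\hat t$ minimizes $F$ over $[0,\infty)$, strong convexity gives $F(t)-F(\hat t)\ge(t-\hat t)^2$. Hence $\bar\delta-\delta\ge\operatorname{Var}\hat t$. With probability tending to one as $p\to\infty$,
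$$\hat t=\frac{z_1+\epsilon\|z_{-1}\|}{1+\epsilon^2}.$$
After centering, this converges in law to a normal variable of variance at least $(1+\epsilon^2)^{-2}$. By Fatou's lemma, $\liminf_p(\bar\delta-\delta)\ge(1+\epsilon^2)^{-2}$. Now let $\epsilon\to0$.

*Claim 3.* Let $X=e_1\in\mathbb R^{n\times1}$ and $\beta^*=n$. Then $\check\beta$ is $y_1$ soft-thresholded at
$$W:=\Big(n-1-\sum_{i\ge2}y_i^2\Big)_+^{1/2}\le\sqrt n.$$
Thus $\check\beta-(y_1-W)\to0$ in $L^2$. Ridge and edr estimators with fixed parameters are functions of $y_1$, which is independent of $W$. Their $L^2$-distance from $\check\beta$ is therefore at least $\sqrt{\operatorname{Var}W}-o(1)$. By the central limit theorem, $W/n^{1/4}$ has a nondegenerate limit, so $\operatorname{Var}W$ is at least of order $\sqrt n$. ∎

### A.9 Proof of Theorem 4.2

Let $\nu:=n-1$, and take
$$\beta^*:=(1,1)^\top,\qquad x_1=\dots=x_\nu:=(1,0)^\top,\qquad x_n:=\nu\,(-1,1)^\top.$$
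Then $X^\top X\succeq(\nu/3)I_2$. Since $x_n^\top\beta^*=0$, the events $y_n=0$ and $y_n=1$ have fixed positive probabilities. We condition on $y_n=j\in\{0,1\}$.

*Step 1: limits of the ridge estimator.* For $a>0$, let $t(a)\in(0,1)$ solve $b'(1)-b'(t)=at$. The function $t$ is continuous and strictly decreasing, and $t(0+)=1$. For $a\in(0,1)$, consider the $a$-strongly convex function
$$f(\beta):=b(\beta_1)-b'(1)\beta_1+j(\beta_1-\beta_2)_++\frac a2\|\beta\|^2.$$
Its minimizer is $\beta^\circ=(t(a),0)^\top$ if $j=0$, and $\beta^\circ=(t(2a),t(2a))^\top$ if $j=1$. In the latter case, optimality is certified by the subgradient $a\,t(2a)\in(0,1)$ of the positive part.

Write $\hat\beta(a):=\hat\beta_{\rm ridge}[\nu a/2]$ and $\xi:=\sum_{i\le\nu}y_i/\nu-b'(1)$. In both models, $b(\eta)\ge\eta_+$. Hence the ridge objective divided by $\nu$ is at least $f(\beta)-\xi\beta_1$ everywhere. At $\beta^\circ$, it exceeds this quantity by at most $b(0)/\nu$. Strong convexity now gives
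$$\frac a2\|\hat\beta(a)-\beta^\circ\|^2\le|\xi|\,\|\hat\beta(a)-\beta^\circ\|+\frac{b(0)}\nu.$$
By the law of large numbers, $\|\hat\beta(a)\|\to r_j(a)$ in conditional probability, where $r_0(a):=t(a)$ and $r_1(a):=\sqrt2\,t(2a)$.

*Step 2: no single $\lambda$ suits both events.* Fix $a$ small enough that $r_0(a)<r_1(a)$, and set $\tau:=\nu a/2$. By continuity, there are $0<a_-<a<a_+<1$ and a number $l$ such that
$$a_+r_0(a_+)<l<a_-r_1(a_-).$$

Suppose first that $\lambda\ge\nu l$. Given $y_n=0$, with probability tending to one,
$$\|\hat\beta(a_+)\|<\frac l{a_+}\le\frac{\lambda}{\nu a_+}.$$
Lemma 2.1 then yields $\|\hat\beta_{\rm edr}[\lambda]\|\le\|\hat\beta(a_+)\|$, and the right-hand side tends to $r_0(a_+)<r_0(a)$.

Suppose next that $\lambda<\nu l$. Given $y_n=1$, with probability tending to one,
$$\|\hat\beta(a_-)\|>\frac l{a_-}>\frac{\lambda}{\nu a_-}.$$
Lemma 2.1 then yields $\|\hat\beta_{\rm edr}[\lambda]\|\ge\|\hat\beta(a_-)\|$, and the right-hand side tends to $r_1(a_-)>r_1(a)$.

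In either case, the norms of $\hat\beta_{\rm edr}[\lambda]$ and $\hat\beta_{\rm ridge}[\tau]=\hat\beta(a)$ differ by at least a positive constant on an event whose probability is bounded away from zero. Within each case, neither the event nor the constant depends on $\lambda$. ∎
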